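# Error Lower Bounds for Distinct Values, One Row at a Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Charikar, Chaudhuri, Motwani, and Narasayya showed that an estimator of the number of distinct values that examines $r$ of $n$ rows has, on some input, ratio error at least $\sqrt{\frac{n-r}{2r}\ln\frac1\gamma}$ with probability at least $\gamma$, for any $e^{-r}<\gamma<1$. We give a simpler proof, with the same constant and range of $\gamma$, that repeats a single pigeonhole step. As in the original proof, rows may be chosen adaptively and at random, and the answer is determined by the values seen. If the answer itself may be randomized, we show that the bound still holds for $\gamma\le 1/3$ and can fail for $\gamma>1/2$. We also give a short proof that the mean of the estimator GEE, sampling with replacement, is within a factor $1+\sqrt{n/r}$ of the true count.

## 1. INTRODUCTION

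A query optimizer needs to know roughly how many distinct values a column contains, and on a large table it can afford to read only a few rows. The main theorem of Charikar, Chaudhuri, Motwani, and Narasayya [3, Theorem 1] limits what it can learn in this way: however the rows are chosen, the worst-case ratio error is of order at least $\sqrt{n/r}$.

This paper reproves that theorem from one observation. An estimator that reads few rows must neglect some row, and a new value placed there will usually go unnoticed. Repeating the observation gives the whole bound, including its dependence on $\gamma$.

### 1.1 Related Work

Chaudhuri, Motwani, and Narasayya [4] proved a lower bound for uniform samples, and [3] extended it to adaptive strategies. The proof in [3] compares a constant column with one in which $k$ singletons are placed at random. It tracks the conditional distribution of the singletons from probe to probe, and bounds the resulting product using $1-z\ge e^{-2z}$ for $0\le z\le 1/2$. Wu and Yang [8] review the same two-hypothesis argument. Wu et al. [7] adapt it to bounds that depend on the sample, and Zhang et al. [9] adapt it to several attributes. Bar-Yossef, Kumar, and Sivakumar [1] obtain bounds of the same order from a general theory of sampling algorithms.

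Our hard columns have the same form as those of [3]. Altering a rarely queried position is a standard device in query complexity; it underlies Nisan's block-sensitivity bound [6] and the hybrid argument of Bennett et al. [2]. Used once, on a block of $k$ rows, it shows that the change goes unnoticed with probability about $1-kr/n$. That is useless when $kr\ge n$, so it misses the factor $\ln(1/\gamma)$. We apply it to one row at a time, counting only the runs that give a low answer, so that the losses multiply. This can be viewed as a greedy derandomization of the construction in [3]. We have not seen the theorem proved this way before.

### 1.2 Overview and Discussion of Main Results

Section 3 proves the lower bound for all $e^{-r}<\gamma<1$ in the model of [3], where the choice of rows is adaptive and randomized and the answer is computed from the values found. The proof needs no random input, no analysis of the sequence of probes, and no final passage from a random input to a fixed one. Its only analytic ingredient is $1+z\le e^z$.

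The wording of the theorem in [3] also admits estimators that toss coins to choose their answer, although the proof there does not treat them. Section 4 shows that under this wider reading the statement is false for $\gamma>1/2$, so some restriction is unavoidable. It also shows that the statement is true for every estimator when $\gamma\le1/3$. For randomized answers and $1/3<\gamma\le1/2$, we obtain the error bound only with probability $\gamma/(1+\gamma)$.

Section 5 shortens the analysis of the companion estimator GEE under sampling with replacement. Sections 4 and 5 are not needed for the main proof.

## 2. PRELIMINARIES

A *column* is a list of $n$ values, of which $D$ are distinct. An *estimator* examines at most $r$ rows, where $1\le r<n$, and returns a number $\hat D>0$. Each choice of row may depend on coin tosses and on the values already seen. The *ratio error* is
$$\mathrm{error}(\hat D)=\max\{\hat D/D,\ D/\hat D\}.$$
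A *run* is an execution with the coin tosses fixed. Changing a row that a run does not examine leaves that run unchanged.

Fix a value $x$, and let $C_0$ be the column with $x$ in every row. We call an estimator *definite* if it always returns the same number on $C_0$. Any estimator that picks $r$ rows by an arbitrary adaptive, randomized strategy and computes its answer from the sequence of values found is definite. The proof in [3] assumes this property when it names the number $\alpha$ returned after seeing only $x$.

Throughout, $e^{-r}<\gamma<1$ and
$$t=\sqrt{\frac{n-r}{2r}\,\ln\frac1\gamma}.$$

## 3. THE LOWER BOUND

To be accurate on $C_0$, an estimator has to give a low answer. We add new values one at a time, each in the row where it is least likely to disturb that answer. Eventually the column has many distinct values and the low answer is still likely.

**THEOREM 1.** *For every definite estimator that examines at most $r$ of $n$ rows, and every $e^{-r}<\gamma<1$, there is a column on which $\mathrm{error}(\hat D)\ge t$ with probability at least $\gamma$.*

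**PROOF.** Put $m=(n-r)/2$ and $k=\lfloor t^2\rfloor$, so that $k\le \frac mr\ln\frac1\gamma<m$. Call a run *low* if it returns $\hat D<t$. Starting from $C_0$, we build columns $C_1,\dots,C_k$, each by replacing one copy of $x$ with a new value. Let $q_i$ be the probability of a low run on $C_i$.

For $i<k$, the column $C_i$ has $n-i>m+r$ rows holding $x$, and each run examines at most $r$ of them. By averaging, one of these rows $j$ satisfies
$$\mathrm{Prob}[\text{the run is low and examines } j]\le \frac{r}{n-i}\,q_i .$$
Put the new value in row $j$. The low runs that skip $j$ remain low, so
$$q_{i+1}\ge\Big(1-\frac r{n-i}\Big)q_i. \tag{1}$$
The factor in (1) is at least $1/(1+r/m)\ge e^{-r/m}$. Hence
$$q_k\ge e^{-kr/m}q_0\ge\gamma\, q_0. \tag{2}$$

On $C_0$ we have $D=1$, so every run that is not low has error at least $t$. On $C_k$ we have $D=k+1>t^2$, so every low run has error at least $t$. Since the estimator is definite, $q_0$ is $0$ or $1$. Take $C_0$ in the first case and $C_k$ in the second. $\square$

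Inequality (1) holds for any threshold in place of $t$, and it can be used directly for specific parameters. Consider the example of [3], with $r=0.2n$ and $\gamma=1/2$, where $t\approx1.18$. For $n\ge100$, the first three factors in (1) each exceed $0.795$, so their product exceeds $1/2$. Since $C_3$ has four distinct values, every definite estimator has error at least $2$ with probability at least $1/2$ on some column.

## 4. ESTIMATORS WITH RANDOMIZED ANSWERS

Definiteness entered only in the last two sentences of the proof. Without it, an estimator can hedge between a low answer and a high one. The next theorem describes how much this helps.

**THEOREM 2.** *Let $e^{-r}<\gamma<1$, and consider arbitrary estimators that examine at most $r$ of $n$ rows.*

*(a) Every estimator has $\mathrm{error}(\hat D)\ge t$ with probability at least $\gamma/(1+\gamma)$ on some column.*

*(b) If $\gamma\le1/3$, this probability can be raised to $\gamma$.*

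*(c) For fixed $r$, fixed $\gamma>1/2$, and all large $n$, some estimator has $\mathrm{error}(\hat D)\ge t$ with probability at most $1/2$ on every column.*

**PROOF.** Construct $C_0,\dots,C_k$ as in Section 3. The error is at least $t$ with probability at least $1-q_0$ on $C_0$, and with probability at least $q_k$ on $C_k$.

(a) By (2), $\gamma(1-q_0)+q_k\ge\gamma$. So the larger of $1-q_0$ and $q_k$ is at least $\gamma/(1+\gamma)$.

(b) If $q_0\le2/3$, take $C_0$. Otherwise put $s=\ln(1/\gamma)$. Then $\ln3\le s<r$, and in particular $r\ge2$. With $u=n-r-i$, Bernoulli's inequality shows that the factor in (1) is
$$\frac{u}{u+r}\ge\Big(\frac u{u+1}\Big)^r.$$
These bounds telescope, giving
$$q_k\ge q_0\Big(1-\frac k{n-r+1}\Big)^r\ge\frac23\Big(1-\frac s{2r}\Big)^r.$$
The function $e^s(1-s/(2r))^r$ increases on $0\le s\le r$, since its logarithmic derivative is $1-r/(2r-s)$. Therefore
$$\frac{q_k}\gamma\ge2\Big(1-\frac{\ln3}{2r}\Big)^r\ge2\Big(1-\frac{\ln3}4\Big)^2>1,$$
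where the second step is Bernoulli's inequality with exponent $r/2\ge1$. Take $C_k$.

(c) Ignore the data, and return $n^{1/4}$ or $n^{3/4}$ according to a fair coin. The first answer has error at most $n^{1/4}$ when $D\le\sqrt n$, and the second has error at most $n^{1/4}$ when $D\ge\sqrt n$. Since $t$ grows like $\sqrt n$, it exceeds $n^{1/4}$ for large $n$. $\square$

## 5. THE ESTIMATOR GEE

Sample $r$ rows uniformly with replacement. Let $d$ be the number of distinct values in the sample, let $f_1$ be the number that occur exactly once in it, and put $L=n/r$. The estimator GEE of [3] returns
$$\hat D=\sqrt L\,f_1+(d-f_1).$$
The proof of [3, Theorem 2] separates frequent from rare values to show that $E[\hat D]$ is within a factor $e\sqrt L\,(1+o(1))$ of $D$. Comparing unseen values with singletons, in the manner of Good [5], removes the case analysis and improves the constant.

**THEOREM 3.** *On every column, GEE with $r$ samples drawn with replacement satisfies*
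$$\frac D{1+\sqrt L}\le E[\hat D]\le\sqrt L\,D.$$

**PROOF.** The upper bound follows from $\hat D\le\sqrt L\,d\le\sqrt L\,D$. A value that fills a fraction $p\ge1/n$ of the column is missed with probability
$$(1-p)^r\le L\cdot rp(1-p)^{r-1},$$
and the right side is $L$ times the probability that it is seen exactly once. Summing over values gives $D\le E[d]+L\,E[f_1]$. Both $d$ and $\sqrt L\,f_1$ are at most $\hat D$, so $D\le(1+\sqrt L)\,E[\hat D]$. $\square$

This bounds the ratio error of the mean, and the "expected ratio error" in [3, Theorem 2] must be read in that sense. The quantity $E[\mathrm{error}(\hat D)]$ is not $O(\sqrt L)$. To see this, let $r\ge2$ and take a column with $\lfloor L/2\rfloor$ singletons and $x$ elsewhere. By the union bound, the sample contains only $x$ with probability at least $1/2$. GEE then returns $1$, so $E[\mathrm{error}(\hat D)]>L/4$.

## 6. CONCLUDING REMARKS

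The lower bound of [3] reduces to inequality (1): one more distinct value can be hidden at the cost of a small fraction of the low runs. This gives the bound for definite estimators over the whole range $e^{-r}<\gamma<1$, and for all estimators when $e^{-r}<\gamma\le1/3$. For randomized answers the bound can fail when $\gamma>1/2$, and we leave open where between $1/3$ and $1/2$ it stops holding.
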